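\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\E{\mathbb E}
\def\R{\mathbb R}

\begin{document}

\title{A Short Proof of the Loss Estimates for Dynamic Matching in Heterogeneous Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the ordinary differential equation (ODE) model of Dai and He for a matching market with one easy-to-match type and several hard-to-match types. Their main result states that the loss of the Greedy Algorithm is inversely proportional to the network density, while the loss of the Patient Algorithm is exponentially small, with an explicit exponent that has a phase transition. We give a short, self-contained proof of both statements. One inequality for the matching probabilities shows that both ODEs contract the $\ell_1$ distance, which yields a stationary solution and convergence to it. The losses are then read from the balance equations, with one calculation below, at, and above the transition. The proof also gives uniqueness of the stationary solution, convergence from every initial state, and a logarithmic error term in the exponent.
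\end{abstract}

\section{Introduction}

Dynamic matching concerns markets, such as kidney exchanges, whose participants come and go while a planner decides whom to pair and when. The \emph{Greedy Algorithm} seeks a partner for an agent on arrival, and the \emph{Patient Algorithm} does so only when the agent is about to leave. \citet{ALO} showed that in a homogeneous random network, patience reduces the fraction of unmatched agents by an exponential factor.

In this paper, we consider the heterogeneous market of \citet{DH}, who describe each algorithm by a system of ODEs for the pool sizes. Their main result is a pair of theorems, stated in their Sections 3.1.1 and 3.2.1, which evaluate the long-run losses of the two systems. Their proof restricts each system to a plane, finds a stationary solution by intersecting two curves, and obtains convergence from the Bendixson criterion and the Poincar\'e--Bendixson Theorem. It then estimates the stationary solution through a series of arguments by contradiction. For the Patient Algorithm, separate asymptotic expansions are carried out according to whether the share of hard-to-match agents is above, below, or equal to one half.

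We replace these steps by two observations. First, the types are substitutes: enlarging one pool can only reduce the chance that a partner is drawn from another. This forces any two solutions to approach each other. Second, under the Patient Algorithm an easy-to-match agent is chosen as a partner only as a last resort. So either the hard-to-match pools are small, or almost all easy-to-match agents stay until their own deadline. The easy-to-match pool is therefore close to the minimum of two explicit quantities, and this minimum is the phase transition.

\subsection{Contributions and Outline}

The model and the loss rates are due to \citet{DH}. Our contributions are the following.
\begin{itemize}
\item We prove existence of a stationary solution, and convergence to it, by one argument for both algorithms. From ODE theory it needs only the Picard--Lindel\"of theorem and Gr\"onwall's inequality. It also proves uniqueness and removes the assumption that the hard-to-match pools start with equal sizes.
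\item We obtain the losses in a few lines, without solving or expanding the stationary equations. The bounds hold at finite market sizes, and those for the Patient Algorithm are uniform across the phase transition.
\item We record two byproducts, neither of which is needed for the main theorems. One gives the waiting times, with a correction at the transition point. The other shows that the ODE losses are the large-market limits of the losses in the random market.
\end{itemize}

\noindent
Section~\ref{sec:model} sets up the market, and Section~\ref{sec:main} states the ODEs and the main theorems. Section~\ref{sec:discrete} relates the ODEs to the random market. Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendix~\ref{sec:proofs}.

\section{A Model of Dynamic Matching in Heterogeneous Networks}
\label{sec:model}

This section recalls the model of \citet{DH} and rescales it. The indices $i,k$ range over $\{0,\ldots,p\}$, the index $j$ ranges over $\{1,\ldots,p\}$, and $\|\cdot\|$ is the $\ell_1$ norm.

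\subsection{Heterogeneous Agents}

There are $p+1$ types $A_0,\ldots,A_p$. Agents of type $A_k$ arrive in independent Poisson streams of rate $\lambda_k m$, where
\[
\lambda_1=\cdots=\lambda_p=\lambda>0,\qquad \lambda_0=1-p\lambda>0 .
\]
Each agent becomes \emph{critical} after an independent exponential time of mean one, and \emph{perishes} if she is not matched by then. Matched agents leave at once. We write $\mathcal S_t(A_k)$ for the set of $A_k$-type agents present at time $t$. When $p=0$, statements about $A_j$ are void.

\subsection{Compatibility}

Two agents are compatible with probability $\alpha\in(0,1)$ if they have the same type or one of them has type $A_0$, independently over pairs. No other pairs are compatible. Type $A_0$ is called \emph{easy-to-match}, the other types are \emph{hard-to-match}, and $d\equiv\alpha m$ is the \emph{density}. We use the variables
\[
\kappa\equiv-\ln(1-\alpha),\qquad D\equiv\kappa m,\qquad z_k(t)\equiv\kappa\,|\mathcal S_t(A_k)|,\qquad u_k\equiv e^{-z_k}=(1-\alpha)^{|\mathcal S_t(A_k)|}.
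\]
This change of variables is exact. Since $\alpha\le\kappa\le\alpha/(1-\alpha)$,
\begin{equation}
\label{eqn:dD}
d\le D\le \frac{d}{1-\alpha}.
\end{equation}

\subsection{Goal}

The planner wants few agents to perish. The \emph{individual loss} of type $A_k$ over $[0,T]$ is the expected number of such agents who perish, divided by the expected number $\lambda_kmT$ who arrive. The \emph{total loss} is the average of the individual losses with weights $\lambda_k$. As in the proofs of \citet[Appendices A.3 and A.5]{DH}, the main theorems evaluate these ratios along the ODE solutions. We denote the resulting values by $L^{\rm alg}(A_k)$ and
\begin{equation}
\label{eqn:total}
L^{\rm alg}=\sum_k\lambda_kL^{\rm alg}(A_k).
\end{equation}

\subsection{Greedy and Patient Algorithms}

An agent searches the pool on arrival under the Greedy Algorithm, and on becoming critical under the Patient Algorithm. She takes a compatible hard-to-match agent if there is one, and otherwise a compatible easy-to-match agent if there is one. If several hard-to-match types are available, one of these types is drawn uniformly. This is the tie-breaking rule behind the ODEs of \citet{DH}. Their pseudocode draws uniformly among hard-to-match neighbors instead, and Section~\ref{sec:discrete} covers that rule too.

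Let $\pi_{ik}(z)$ be the probability that a searching $A_i$-type agent takes an $A_k$-type partner, and let $q_i(z)$ be the probability that she finds no partner.

\begin{proposition}
\label{prop:prob}
We have $q_0=u_0u_1\cdots u_p$, $q_j=u_0u_j$, and
\begin{align*}
\pi_{00}&=(1-u_0)\,u_1\cdots u_p, &
\pi_{0j}&=(1-u_j)\int_0^1\prod_{1\le l\le p,\ l\ne j}\bigl[\tau+(1-\tau)u_l\bigr]\,d\tau,\\
\pi_{j0}&=(1-u_0)\,u_j, &
\pi_{jj}&=1-u_j,
\end{align*}
and all other $\pi_{ik}$ vanish. On $\R_+^{p+1}$ these functions satisfy:
\begin{enumerate}
\item[(i)] $0\le\pi_{ik}\le z_k$;
\item[(ii)] $\sum_k\pi_{ik}=1-q_i$;
\item[(iii)] $\pi_{ik}$ is nonincreasing in $z_l$ for every $l\ne k$, and $q_i$ is nonincreasing in every coordinate.
\end{enumerate}
\end{proposition}

\noindent
Expanding the product in $\pi_{0j}$ in powers of $\tau$ gives the sum over subsets used by \citet{DH}. Property (iii) is the substitution property mentioned in the introduction.

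\section{Main Results}
\label{sec:main}

We now state the two ODE systems and evaluate their losses. Theorems~\ref{thm:greedy} and~\ref{thm:patient} contain the corresponding theorems of \citet{DH}.

\subsection{Analysis of the Greedy Algorithm}

An arriving $A_i$-type agent joins the pool with probability $q_i$, and removes an $A_k$-type agent with probability $\pi_{ik}$. Each waiting agent perishes at rate one. Multiplying the expected rates of change by $\kappa$ gives the ODEs and losses of \citet{DH} in the form
\begin{equation}
\label{eqn:greedy}
\frac{dz_k}{dt}=\lambda_kD\,q_k-D\sum_i\lambda_i\pi_{ik}-z_k,
\qquad
L^{\rm greedy}(A_k)=\frac1T\int_0^T\frac{z_k}{\lambda_kD}\,dt .
\end{equation}

\begin{theorem}
\label{thm:greedy}
For every $z(0)\in\R_+^{p+1}$, the ODEs in Eq.~\eqref{eqn:greedy} have a unique solution on $[0,\infty)$, and it stays in $\R_+^{p+1}$. In addition,
\begin{itemize}
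\item if $z_1=\cdots=z_p$ at time $0$, then the same holds at all times;
\item there is exactly one stationary solution in $\R_+^{p+1}$, and $z(t)$ converges to it;
\item for every $D>0$ and every $k$,
\[
\frac{2^{-(p+1)}}{1+D}\le\lim_{T\to\infty}L^{\rm greedy}(A_k)\le\frac{\ln 2}{\lambda_kD}.
\]
\end{itemize}
In particular, fix any $d_0>0$. For $\alpha\le1/2$ and $d\ge d_0$, the limiting individual and total losses lie between $cd^{-1}$ and $c'd^{-1}$, where $c=2^{-(p+1)}/(2+1/d_0)$ and $c'=(\ln2)/\min_k\lambda_k$.
\end{theorem}

\noindent
Every positive density is covered, since $d_0$ is arbitrary. The constant $c$ must depend on $d_0$, because a limiting loss cannot exceed one.

\subsection{Analysis of the Patient Algorithm}

Now every arriving agent joins the pool. Each waiting $A_i$-type agent becomes critical at rate one. She then leaves with an $A_k$-type agent with probability $\pi_{ik}$, or perishes with probability $q_i$. Hence
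\begin{equation}
\label{eqn:patient}
\frac{dz_k}{dt}=\lambda_kD-\sum_iz_i\pi_{ik}-z_k,
\qquad
L^{\rm patient}(A_k)=\frac1T\int_0^T\frac{z_kq_k}{\lambda_kD}\,dt .
\end{equation}
Define the exponent
\[
\rho\equiv
\begin{cases}
1-\frac1{2p}-(p-1)\lambda, & \text{if } \lambda p>\frac12,\\[2pt]
\frac12, & \text{if } \lambda p\le\frac12.
\end{cases}
\]

\begin{theorem}
\label{thm:patient}
For every $z(0)\in\R_+^{p+1}$, the ODEs in Eq.~\eqref{eqn:patient} have a unique solution on $[0,\infty)$, and it stays in $\R_+^{p+1}$. In addition,
\begin{itemize}
\item if $z_1=\cdots=z_p$ at time $0$, then the same holds at all times;
\item there is exactly one stationary solution in $\R_+^{p+1}$, and $z(t)$ converges to it;
\item for $D\ge3$, with implied constants depending only on $p$,
\begin{align*}
\lim_{T\to\infty}L^{\rm patient}(A_0)&=e^{-D/2+O(\ln D)},\\
\lim_{T\to\infty}L^{\rm patient}(A_j)&=e^{-\rho D+O(\ln D)},\qquad j=1,\ldots,p,\\
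\lim_{T\to\infty}L^{\rm patient}&=e^{-\rho D+O(\ln D)}.
\end{align*}
\end{itemize}
In particular, as $\alpha\to0$ and $d\to\infty$, the first limit is $e^{-[1/2+o(1)]d}$ and the other two are $e^{-[\rho+o(1)]d}$.
\end{theorem}

\noindent
We add two remarks. First, no relation between the speeds of $\alpha\to0$ and $d\to\infty$ is required. Second, for $p\ge1$ the two cases of the exponent are the single expression
\begin{equation}
\label{eqn:rho}
\rho=\frac1{2p}+\Bigl(1-\frac1p\Bigr)\min\Bigl\{\lambda_0,\frac12\Bigr\},
\end{equation}
and this is the form that the proof produces.

\subsection{Comparison of the Greedy and Patient Algorithms}

The smaller loss of the Patient Algorithm is paid for in waiting time. Following Little's law, the mean time that an $A_k$-type agent spends in the market is measured by $W_k\equiv z_k^*/(\lambda_kD)$, where $z^*$ is the stationary solution.

\begin{proposition}
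\label{prop:wait}
Fix $p\ge1$ and $\lambda$, and let $d\to\infty$ with $\alpha\le1/2$. Under the Greedy Algorithm, $W_k=\Theta(1/d)$ for all $k$. Under the Patient Algorithm, $W_0=\Theta(1)$ and
\[
W_j=
\begin{cases}
\Theta(1), & \text{if }\lambda p>\frac12,\\
\Theta\bigl((\ln d)/d\bigr), & \text{if }\lambda p=\frac12,\\
\Theta(1/d), & \text{if }\lambda p<\frac12.
\end{cases}
\]
\end{proposition}

\noindent
This agrees with \citet[Section 3.3]{DH} except at $\lambda p=1/2$, where the order $1/d$ stated there lacks the logarithm. Their loss exponents are not affected.

\section{Discrete and Continuous Models}
\label{sec:discrete}

\citet{DH} compare the ODE losses with those of the random market by simulation. Because the stationary solution attracts all initial states, and not only the symmetric ones, a standard fluid-limit argument proves that the two agree in large markets.

\begin{proposition}
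\label{prop:random}
Fix $p$, $\lambda$ and $d>0$, let $\alpha=d/m$, and start the random market empty. Use either algorithm, with ties broken uniformly over hard-to-match types or over hard-to-match neighbors. Then the individual and total losses have limits as $T\to\infty$. As $m\to\infty$, these limits converge to the limiting ODE losses with $D=d$.
\end{proposition}

\section{Related Works}
\label{sec:related}

We describe here the closest results and the origin of the ideas that we use.

\paragraph{Dynamic Matching}
The closest work is \citet{DH}, and we know of no other proof of their two theorems. We keep their arguments for local existence, for boundedness, and for deducing symmetry from uniqueness. For a single type, \citet{ALO} bounded the Greedy loss above by $(\ln2)/d$ and the Patient loss by $e^{-d/2}/2$, working directly with the Markov chain. The idea that the Patient pool holds at least about $m/2$ agents, and that this controls the loss, is theirs. \citet{KZ} estimated losses from pool sizes in a bipartite market. \citet{ANS} studied easy- and hard-to-match agents when the compatibility probabilities stay fixed as the market grows.

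\paragraph{Nonexpansive Dynamics}
\citet{CT} showed that maps preserving order and the integral are nonexpansive in $L^1$. We borrow their device of comparing two states through their coordinatewise maximum. For matching on arrival with a fixed compatibility graph, \citet{MP} proved that priority and uniform policies are nonexpansive in $\ell_1$; see also \citet{MBM}. Our estimate for the Greedy Algorithm is an ODE counterpart of that property. Under the Patient Algorithm the search rates depend on the state, and the strict contraction comes from searches that fail. That contraction forces convergence is a classical principle \citep[e.g.,][]{LS}.

\paragraph{Fluid Limits}
Approximating a Markov chain by an ODE over a finite horizon goes back to \citet{Kurtz}, and the passage to stationary laws under global attraction is well known \citep[e.g.,][]{BL}. The proof of Proposition~\ref{prop:random} follows this route.

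\section{Conclusion and Discussion}
\label{sec:conclusion}

The theorems of \citet{DH} follow from a contraction estimate and the stationary balance equations. The phase transition records which of two constraints on the easy-to-match pool is tight: this pool cannot exceed its arrival rate $\lambda_0m$, and it cannot exceed the whole pool, which has size about $m/2$.

Two questions are left open. First, the contraction estimate does not use the equality of $\lambda_1,\ldots,\lambda_p$, but our computation of $\rho$ does, and it would be useful to find the exponents for unequal rates. Second, Proposition~\ref{prop:random} keeps $d$ fixed as $m$ grows. Estimating the exponentially small losses of the random market when $d$ grows with $m$ would require tail bounds for the pool sizes.

\newpage
\appendix

\section{Proofs}
\label{sec:proofs}

Sections~\ref{sec:pfprob}--\ref{sec:pfpatient} are the complete proof of the two main theorems. The last two sections prove the byproducts.

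\subsection{Proof of Proposition~\ref{prop:prob}}
\label{sec:pfprob}

\begin{proof}
Under either algorithm a pair of agents is examined at most once, so every search sees fresh independent trials. The searcher thus has no neighbor in an admissible type $A_k$ with probability $u_k$, independently over $k$. This gives the formulas. In the case of $\pi_{0j}$, the integrand is $\E[\tau^K]$, where $K$ counts the other hard-to-match types containing a neighbor, so the integral is $\E[1/(K+1)]$.

Each nonzero $\pi_{ik}$ is $1-u_k$ times a factor in $[0,1]$ that is nondecreasing in every $u_l$, and each $q_i$ is a product of some of the $u_l$. Since $0\le1-u_k\le z_k$, this proves (i) and (iii). By the product rule, $\sum_j\pi_{0j}$ is the integral over $[0,1]$ of the $\tau$-derivative of $\prod_{j}[\tau+(1-\tau)u_j]$, which equals $1-u_1\cdots u_p$. This proves (ii) for $i=0$, and (ii) is immediate for $i\ge1$.
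\end{proof}

\subsection{Convergence to a Stationary Solution}

The following lemma treats both algorithms. Let $F$ be the vector field in Eq.~\eqref{eqn:greedy} or Eq.~\eqref{eqn:patient}, and let $\gamma\equiv e^{-D}$.

\begin{lemma}
\label{lem:conv}
For every $z(0)\in\R_+^{p+1}$, the equation $dz/dt=F(z)$ has a unique solution on $[0,\infty)$. It stays in $\R_+^{p+1}$ and preserves the condition $z_1=\cdots=z_p$. The field $F$ has exactly one zero $z^*$ in $\R_+^{p+1}$. It satisfies $z_1^*=\cdots=z_p^*$, $\|z^*\|\le D$, and
\begin{equation}
\label{eqn:decay}
\|z(t)-z^*\|\le e^{-\gamma t}\,\|z(0)-z^*\|.
\end{equation}
\end{lemma}

\begin{proof}
We proceed in four parts.

\medskip\noindent\textbf{Part 1: Existence, uniqueness and symmetry.}
The field $F$ is smooth on $\R^{p+1}$, so local solutions exist and are unique. At a point of $\R_+^{p+1}$ with $z_k=0$, property (i) gives $F_k>0$, so solutions cannot leave $\R_+^{p+1}$. There $\sum_kF_k\le D-\|z\|$, so $\|z(t)\|\le\max\{D,\|z(0)\|\}$ and solutions exist for all time. Permuting $z_1,\ldots,z_p$ maps solutions to solutions, so by uniqueness a symmetric initial value has a symmetric solution.

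\medskip\noindent\textbf{Part 2: An inequality for the matching probabilities.}
Fix $z,w\in\R_+^{p+1}$ and write $\Delta f\equiv f(z)-f(w)$. Let $\sigma_k=1$ if $z_k\ge w_k$, and $\sigma_k=-1$ otherwise. We claim that for every $i$,
\begin{equation}
\label{eqn:key}
\sum_k\sigma_k\,\Delta\pi_{ik}\ge|\Delta q_i|.
\end{equation}
Let $v$ be the coordinatewise maximum of $z$ and $w$. For every $k$,
\[
\sigma_k\,\Delta\pi_{ik}\ge 2\pi_{ik}(v)-\pi_{ik}(z)-\pi_{ik}(w).
\]
Indeed, for $\sigma_k=1$ this says $\pi_{ik}(z)\ge\pi_{ik}(v)$, which follows from (iii) because $v\ge z$ and $v_k=z_k$. For $\sigma_k=-1$ it says the same with $w$ in place of $z$. Summing over $k$ and using (ii),
\[
\sum_k\sigma_k\,\Delta\pi_{ik}\ge[q_i(z)-q_i(v)]+[q_i(w)-q_i(v)].
\]
Both brackets are nonnegative by (iii), so their sum is at least the absolute value of their difference. This is Eq.~\eqref{eqn:key}.

\medskip\noindent\textbf{Part 3: Contraction.}
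For the Greedy Algorithm, Eq.~\eqref{eqn:key} gives
\[
\sum_k\sigma_k\,\Delta F_k=D\sum_i\lambda_i\Bigl(\sigma_i\,\Delta q_i-\sum_k\sigma_k\,\Delta\pi_{ik}\Bigr)-\|z-w\|\le-\|z-w\|.
\]
For the Patient Algorithm, write $\Delta(z_i\pi_{ik})=w_i\,\Delta\pi_{ik}+(z_i-w_i)\pi_{ik}(z)$. Applying Eq.~\eqref{eqn:key} to the first term and (ii) to the second,
\[
\sum_k\sigma_k\,\Delta F_k\le\sum_i|z_i-w_i|\,[1-q_i(z)]-\|z-w\|=-\sum_iq_i(z)\,|z_i-w_i|.
\]
Since $q_i(z)\ge e^{-\|z\|}$, in both cases $\sum_k\sigma_k\Delta F_k\le-\gamma\|z-w\|$ whenever $\|z\|\le D$.

For two solutions $z(t)$ and $w(t)$, the function $\|z(t)-w(t)\|$ is Lipschitz, and its derivative equals $\sum_k\sigma_k\Delta F_k$ for almost every $t$. (If $z_k-w_k$ vanishes at a time when its absolute value is differentiable, then $\Delta F_k=0$ at that time.) By Part 1 and Gr\"onwall's inequality,
\begin{equation}
\label{eqn:contract}
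\|z(t)-w(t)\|\le e^{-\gamma t}\,\|z(0)-w(0)\|\qquad\text{whenever }\|z(0)\|\le D.
\end{equation}

\medskip\noindent\textbf{Part 4: The stationary solution.}
Take $z(0)=0$ and $w(t)=z(t+h)$ in Eq.~\eqref{eqn:contract}. Then $\|z(t)-z(t+h)\|\le De^{-\gamma t}$ for all $h\ge0$, so $z(t)$ has a limit $z^*$. By Part 1, $z^*$ is symmetric and $\|z^*\|\le D$. Since $z(t)$ is bounded and its derivative tends to $F(z^*)$, we have $F(z^*)=0$. Applying Eq.~\eqref{eqn:contract} to the constant solution $z^*$ and an arbitrary solution gives Eq.~\eqref{eqn:decay}, which also rules out a second zero.
\end{proof}

Only the loss estimates in Theorems~\ref{thm:greedy} and~\ref{thm:patient} remain. By Lemma~\ref{lem:conv}, the time averages in Eqs.~\eqref{eqn:greedy} and~\eqref{eqn:patient} converge to the values of their integrands at $z^*$. In the next three sections we write $z$ for $z^*$, and $L_k$ for the limiting loss of type $A_k$.

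\subsection{Proof of Theorem~\ref{thm:greedy}}

\begin{proof}
We have $L_k=z_k/(\lambda_kD)$, and the stationary equations are
\begin{equation}
\label{eqn:balG}
\lambda_kD\,q_k=z_k+D\sum_i\lambda_i\pi_{ik}.
\end{equation}
Keeping only the term $i=k$ on the right gives $q_k\ge\pi_{kk}$. This reads $u_0\ge1-u_0$ for $k=0$, and $u_0u_j\ge1-u_j$ for $k=j$. Hence $u_k\ge1/2$, that is, $z_k\le\ln2$ for every $k$. This is the upper bound.

By (i), the right side of Eq.~\eqref{eqn:balG} is at most $(1+D)z_k$. Hence $(1+D)L_k\ge q_k\ge2^{-(p+1)}$, which is the lower bound. The last assertion follows from Eq.~\eqref{eqn:total} and from $d\le D\le2d$ for $\alpha\le1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:patient}}
\label{sec:pfpatient}

\begin{proof}
Let $s\equiv\|z\|\le D$. We have $L_k=z_kq_k/(\lambda_kD)$, and the stationary equations are
\begin{equation}
\label{eqn:balP}
\lambda_kD=z_k+\sum_iz_i\pi_{ik}.
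\end{equation}
By (i),
\begin{equation}
\label{eqn:prefactor}
z_k\le\lambda_kD\le(1+D)z_k,\qquad\text{so that}\qquad L_k=q_k\,e^{O(\ln D)}.
\end{equation}
As $q_0=e^{-s}$ and $q_j=e^{-(z_0+z_1)}$, it suffices to estimate $s$ and $z_0+z_1$.

\medskip\noindent\textbf{Part 1: The whole pool.}
Summing Eq.~\eqref{eqn:balP} over $k$ and using (ii) gives $D=2s-\sum_iz_iq_i$. Since $0\le z_iq_i\le z_ie^{-z_i}\le1$,
\begin{equation}
\label{eqn:s}
\frac D2\le s\le\frac{D+p+1}{2}.
\end{equation}
This proves the estimate for $L_0$, which is all that is needed when $p=0$. Assume now that $p\ge1$.

\medskip\noindent\textbf{Part 2: The easy-to-match pool.}
Since $z_1=\cdots=z_p$, we have $\pi_{i0}\le e^{-z_1}$ for every $i$. Equation~\eqref{eqn:balP} with $k=0$ and the definition of $s$ therefore give
\begin{equation}
\label{eqn:gaps}
0\le\lambda_0D-z_0\le De^{-z_1},\qquad 0\le s-z_0=pz_1.
\end{equation}
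If $z_1\ge\ln D$, the first gap is at most $1$. Otherwise the second is at most $p\ln D$. Hence
\begin{equation}
\label{eqn:z0}
z_0=\min\{\lambda_0D,\,s\}+O(\ln D)=\min\Bigl\{\lambda_0,\frac12\Bigr\}D+O(\ln D).
\end{equation}

\medskip\noindent\textbf{Part 3: The losses.}
By Eqs.~\eqref{eqn:s}, \eqref{eqn:z0} and~\eqref{eqn:rho},
\[
z_0+z_1=\frac sp+\Bigl(1-\frac1p\Bigr)z_0=\rho D+O(\ln D),
\]
which proves the estimate for $L_j$. The total loss is the weighted average $(1-\lambda p)L_0+\lambda pL_1$. If $\lambda p\le1/2$, both terms have exponent $\rho=1/2$. Otherwise $\rho\le1/2$ and $L_1$ has weight above $1/2$. In either case the average is $e^{-\rho D+O(\ln D)}$. The last assertion follows from Eq.~\eqref{eqn:dD}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:wait}}

\begin{proof}
Recall that $d\le D\le 2d$. Under the Greedy Algorithm $W_k=L_k$, so Theorem~\ref{thm:greedy} applies. Under the Patient Algorithm, Eqs.~\eqref{eqn:s} and~\eqref{eqn:z0} give $z_0=\Theta(D)$ and
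\[
pz_1=\max\Bigl\{\lambda p-\frac12,\,0\Bigr\}D+O(\ln D).
\]
This settles $W_0$, the case $\lambda p>1/2$, and the upper bound for $\lambda p=1/2$.

If $\lambda p<1/2$, then $\lambda_0D-z_0=\Theta(D)$, so Eq.~\eqref{eqn:gaps} gives $z_1=O(1)$. Equation~\eqref{eqn:prefactor} gives the matching bound $W_j\ge1/(1+D)$.

If $\lambda p=1/2$, then $s\ge\lambda_0D$, so by Eq.~\eqref{eqn:balP},
\[
pz_1\ge\lambda_0D-z_0\ge z_0\pi_{00}=z_0(1-e^{-z_0})\,e^{-pz_1}.
\]
Thus $e^{2pz_1}\ge pz_1e^{pz_1}\ge[1/2+o(1)]D$, and $z_1=\Theta(\ln D)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:random}}

\begin{proof}
Let $z^*$ be the stationary solution of the ODEs with $D=d$.

\medskip\noindent\textbf{Part 1: The stationary law.}
Since every search sees fresh trials, $Z(t)\equiv\kappa\,(|\mathcal S_t(A_k)|)_k$ is a Markov chain. The number of agents present is at most the number who would be present if no matches were made. The latter is an $M/M/\infty$ queue, and its law at every time is dominated by a Poisson law of mean $m$. Hence the chain is positive recurrent, and $\E\|Z\|^2\le D^2+\kappa D$ both at all times and under the stationary law. The limiting loss of type $A_k$ is therefore the stationary mean of $Z_k/(\lambda_kD)$ for the Greedy Algorithm, and of $Z_kq_k(Z)/(\lambda_kD)$ for the Patient Algorithm. As $m\to\infty$ we have $\kappa\to0$ and $D\to d$. By uniform integrability, it suffices to show that the stationary $Z$ tends to $z^*$ in probability.

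\medskip\noindent\textbf{Part 2: The drift.}
With ties broken over types, the drift of $Z$ is exactly the field in Eq.~\eqref{eqn:greedy} or~\eqref{eqn:patient}. With ties broken over neighbors, only $\pi_{0j}$ changes. The numbers of neighbors of an $A_0$-type searcher in the various types are within total variation distance $O(\kappa\|z\|)$ of independent Poisson variables with means $z_k$. So, uniformly on bounded sets,
\[
\pi_{0j}(z)\longrightarrow z_j\int_0^1e^{-\tau(z_1+\cdots+z_p)}\,d\tau .
\]
With this limit in place of $\pi_{0j}$, smoothness, symmetry and properties (i)--(iii) still hold, so the proof of Lemma~\ref{lem:conv} applies unchanged. The stationary solution is the same, because both versions of $\pi_{0j}$ equal $(1-e^{-pz_1})/p$ at symmetric points. Under either rule, then, the drift converges uniformly on bounded sets to a smooth field whose flow $\varphi_t$ satisfies Eq.~\eqref{eqn:decay} with $\gamma=e^{-d}$.

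\medskip\noindent\textbf{Part 3: Passage to the limit.}
Start the chain in its stationary law and fix $t$. The variables $\sup_{r\le t}\|Z(r)\|$ are tight as $m\to\infty$, being at most $\|Z(0)\|$ plus $\kappa$ times the number of arrivals. The process $Z(r)-Z(0)$ minus its integrated drift is a martingale whose jumps have norm at most $2\kappa$ and occur at mean rate at most $2m$. By Doob's inequality, its supremum on $[0,t]$ has second moment $O(\kappa^2mt)$, which tends to zero. Gr\"onwall's inequality now gives $Z(t)-\varphi_t(Z(0))\to0$ in probability, and therefore
\[
\|Z(t)-z^*\|\le e^{-\gamma t}\,\|Z(0)-z^*\|+o_{\mathbb P}(1).
\]
Both $Z(t)$ and $Z(0)$ have the stationary law, and these laws are tight. Letting $m\to\infty$ and then $t\to\infty$ completes the proof.
\end{proof}

\end{document}
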